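# The Critical Logarithm in Simultaneous Estimation of Quadratic Transport Costs and in the Discrepancy of Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P$ be any Borel probability measure on $[0,1]^4$, let $\rho$ be the density of its absolutely continuous part, and let $P_N$ be the empirical measure of $N$ samples. We prove that

$$\sqrt{\frac{N}{\log N}}\;\sup_{Q}\big|W_2^2(P_N,Q)-W_2^2(P,Q)\big|\;\longrightarrow\;\frac1\pi\sqrt{\frac23}\,\Big(\int\rho^{2/3}\Big)^{3/4}$$

in mean square, where $Q$ ranges over all probability measures on the cube. The order $\sqrt{\log N/N}$ is minimax over all $P$ for this simultaneous estimation problem. Both facts follow from the exact first-order asymptotics of the empirical process indexed by convex Lipschitz functions in dimension four, where entropy bounds give only $N^{-1/2}\log N$. For absolutely continuous $P$ we also identify the limit shape of the maximizing function as a Brenier potential.

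The comparison principle behind these results also settles the borderline case for convex sets. For a density on $[0,1]^3$ bounded above and away from zero, the expected discrepancy of $N$ random points with respect to convex sets has exact order $N^{-1/2}(\log N)^{3/4}$.

**Keywords.** Wasserstein distance; minimax estimation; critical dimension; convex functions; isotropic discrepancy; Monge–Ampère measure.

**MSC 2020.** Primary 62G05; Secondary 49Q22, 60F25, 60D05.

## 1 Introduction

Let $\mathcal P_d$ be the set of Borel probability measures on $[0,1]^d$. For a continuous cost $c$, put

$$\mathcal T_c(P,Q):=\min_{\pi\in\Pi(P,Q)}\int c\,d\pi ,$$

so that $\mathcal T_c=W_2^2$ when $c(x,y)=|x-y|^2$. Duality bounds the error of the plug-in estimator of $\mathcal T_c$ by an empirical process indexed by potentials. For semiconcave costs these potentials are, up to sign and a fixed quadratic, convex Lipschitz functions. Bronshtein's entropy bound [5] then gives the rate $N^{-1/2}$ for $d\le3$, the rate $N^{-2/d}$ for $d\ge5$, and $N^{-1/2}\log N$ for $d=4$ [6, 12, 15].

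Our starting point is Churilov's manuscript [7] on fixed-dimensional minimax theory for $W_p$. It leaves a logarithmic gap in the critical dimension $d=2p$, and its Proposition 11.1 on semiconcave costs carries the factor $\log N$ at $d=4$. The same factor appears in the recent bounds of Kato and Wang [13]. We use no result of [7].

That manuscript also isolates the experiment in which $P$ is sampled and the reference $Q$ is known. We ask that a single sample serve all references at once, as is required whenever $Q$ is chosen after seeing the data. The plug-in error is then equal to the empirical process over potentials, so the problem is to determine that process in its critical dimension.

An older version of the problem concerns convex sets, whose critical dimension is three. Stute [19] studied their discrepancy, and bracketing gives the upper bound $N^{-1/2}\log N$. Dudley [9] proved a lower bound with $(\log N)^{1/2}$ in place of $\log N$, up to iterated logarithms. We know of no later result that identifies the exponent. The analogous planar exponents are known: $1/2$ for Lipschitz functions, by Ajtai, Komlós and Tusnády [1], and $3/4$ for lower layers and grid matching, by Shor [18] and Leighton and Shor [14]. An exact constant is known for quadratic matching in the plane [3], where the problem linearizes.

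**Informal main theorem.** In dimension four, for every compactly supported $P$, the empirical process over convex functions with gradients in a convex body $\mathcal Y$ has supremum

$$\Big(\frac{|\mathcal Y|^{1/4}}{\pi\sqrt6}\Big(\int\rho^{2/3}\Big)^{3/4}+o(1)\Big)\sqrt{\frac{\log N}{N}} .$$

In dimension three, for uniform samples, the empirical process over convex sets has supremum of order $N^{-1/2}(\log N)^{3/4}$.

**Proof strategy.** There are three steps.

(i) *Comparison.* A Legendre transform built from a Brenier potential of $P$ can only increase $L^2$ distances between convex functions. This reduces every $P$ to Lebesgue measure. The Moreau envelope has the same property and reduces the class to functions with bounded Hessian.

(ii) *Upper bound.* We write the noise as the double divergence of a matrix field that is built scale by scale. At each point the field follows a martingale in the cone of positive matrices. Its determinant decreases deterministically, which tells us exactly how large the initial matrix must be.

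(iii) *Lower bound.* We build a convex function whose Hessian follows a dual martingale. The two constants agree.

The scale-by-scale constructions descend from [1, 18]. We also use Talagrand's ellipsoid theorem [20], and our repair of convexity adapts ideas from [4, 17].

**Organization of the paper.** Section 2 states the results. Section 3 proves the comparison principle, and Section 4 passes to a Gaussian model. Section 5 sets up the multiscale construction, which Sections 6 and 7 use for the two bounds. Section 8 completes the four-dimensional theorems. Section 9 treats convex sets.

## 2 Main theorem and structural results

Put $\Omega=[0,1]^4$ and write $\mu f=\int f\,d\mu$. For a convex body $\mathcal Y\subset\mathbb R^d$, let $\mathcal F(\mathcal Y)$ be the set of convex $f:\mathbb R^d\to\mathbb R$ with $f(0)=0$ and all subgradients in $\mathcal Y$. We write $D^2f$ for the Hessian measure of a convex function and $\nabla^2f$ for the density of its absolutely continuous part. In dimension four, set

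$$\kappa:=\frac1{\pi\sqrt6},\qquad \mathcal A_\rho(f):=\int\sqrt\rho\,(\det\nabla^2f)^{1/4}\,dx .$$

Throughout, $N\ge2$.

### 2.1 Previously known envelopes

For the convex Lipschitz process in dimension four, the envelopes known to us are $N^{-1/2}$ and $N^{-1/2}\log N$. For convex sets in dimension three under the uniform law, they are

$$N^{-1/2}(\log N)^{1/2}(\log\log N)^{-1/2-\delta}\quad(\delta>0)\qquad\text{and}\qquad N^{-1/2}\log N .$$

### 2.2 Main results

**Theorem 2.1 (Convex functions in dimension four).** *Let $\mathcal Y\subset\mathbb R^4$ be a convex body. For $P\in\mathcal P_4$ with absolutely continuous part $\rho\,dx$, put $S_N:=\sup_{f\in\mathcal F(\mathcal Y)}|(P_N-P)f|$.*

(i) *$\sup_{P\in\mathcal P_4}\mathbb E S_N^2\le C_{\mathcal Y}\log N/N$.*

(ii) *For each fixed $P$, in mean square,*

$$\sqrt{N/\log N}\;S_N\longrightarrow\kappa\,|\mathcal Y|^{1/4}\Big(\int\rho^{2/3}\Big)^{3/4}.$$

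(iii) *Suppose $P$ is absolutely continuous, and let $f_N$ be a measurable maximizer. Then $\nabla f_N\to\nabla\varphi$ in $L^2(P)$ in probability, where $\nabla\varphi$ is the Brenier map from the density $\rho^{2/3}/\int\rho^{2/3}$ to the uniform law on $\mathcal Y$.*

By translation and scaling, the theorem extends to every compactly supported $P$, with the constant in (i) depending on the diameter of the support.

**Theorem 2.2 (Transport costs in dimension four).**

(i) *For each fixed $P\in\mathcal P_4$, in mean square,*

$$\sqrt{N/\log N}\,\sup_{Q\in\mathcal P_4}\big|W_2^2(P_N,Q)-W_2^2(P,Q)\big|\longrightarrow2\kappa\Big(\int\rho^{2/3}\Big)^{3/4}.$$

(ii) *Among all estimators $Q\mapsto\widehat T(Q)$ based on $N$ samples from $P$,*

$$\inf_{\widehat T}\sup_{P\in\mathcal P_4}\mathbb E\sup_{Q\in\mathcal P_4}\big|\widehat T(Q)-W_2^2(P,Q)\big|\asymp\sqrt{\log N/N}.$$

(iii) *Let $\mathcal C_\Lambda$ be the class of costs on $\Omega\times\Omega$ that are $\Lambda$-Lipschitz and $\Lambda$-semiconcave in each variable separately. With $N=n\wedge m$,*

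$$\sup_{P,Q\in\mathcal P_4}\mathbb E\sup_{c\in\mathcal C_\Lambda}\big|\mathcal T_c(P_n,Q_m)-\mathcal T_c(P,Q)\big|^2\le C_\Lambda\log N/N .$$

Part (iii) covers $|x-y|^p$ for all $p\ge2$. It replaces $\log N$ by $\sqrt{\log N}$ in the four-dimensional case of [7, Proposition 11.1]. The lower bounds in (i) and (ii) concern the supremum over $Q$. We do not claim that a logarithm is necessary when $Q$ is fixed in advance.

**Theorem 2.3 (Convex sets in dimension three).** *Let $P\in\mathcal P_3$ have a density with $D^{-1}\le\rho\le D$ on the cube. Then*

$$\mathbb E\sup_{K\text{ convex}}|P_N(K)-P(K)|\asymp_D\frac{(\log N)^{3/4}}{\sqrt N}.$$

*The upper bound needs only $\rho\le D$.*

### 2.3 Standard tools

Besides the Sudakov–Fernique, Bernstein, McDiarmid and Gaussian concentration inequalities, we use the following facts.

**(F1)** In dimension four, every subset of $\mathcal F(\mathcal Y)$ has an $\varepsilon$-net in $L^\infty(\Omega)$ of log-cardinality at most $C_{\mathcal Y}\varepsilon^{-2}$. The convex subsets of $[0,1]^3$ have Hausdorff $\varepsilon$-nets of log-cardinality at most $C/\varepsilon$ [5].

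**(F2)** For convex $f,\phi$ on $\mathbb R^d$ and compact $S$, one has $|\partial(f+\phi)(S)|\ge|\partial\phi(S)|$. This is superadditivity of the Monge–Ampère measure [10, Chapter 2].

**(F3)** For convex $f$, the map $\nabla f$ is injective on the set of points of twice differentiability where $\det\nabla^2f>0$, and the change of variables formula holds on that set. A Brenier map between two densities satisfies the Monge–Ampère equation almost everywhere [16, Section 4].

**(F4)** The density of the singular part of $D^2f$ with respect to its total variation has rank one [2].

**(F5)** Call an increasing sequence of partitions *admissible* if the $n$th has at most $2^{2^n}$ cells and the zeroth has one. Let $A_n(t)$ be the cell containing $t$.

- For a finite class $\mathcal N$ of sets and any admissible sequence, with diameters taken in $L^2(P)$,
$$\sqrt N\,\mathbb E\max_{K\in\mathcal N}|P_N(K)-P(K)|\le C\Big(1+\max_K\sum_n2^{n/2}\operatorname{diam}A_n(K)+\frac{\log|\mathcal N|}{\sqrt N}\Big).$$
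- A Hilbert ellipsoid with semi-axes $a_i\le1/i$ has an admissible sequence with $\sup_t\sum_n4^n\operatorname{diam}^2A_n(t)\le C$.

These are generic chaining under Bernstein tails and the ellipsoid theorem [20, Chapter 4].

## 3 A comparison principle

For a convex $\Lambda$-Lipschitz function $f$, let

$$f_\varepsilon(z):=\min_x\Big\{f(x)+\frac{|z-x|^2}{2\varepsilon}\Big\}.$$

Then $0\le D^2f_\varepsilon\le\varepsilon^{-1}I$ and $\|f-f_\varepsilon\|_\infty\le\varepsilon\Lambda^2$. Let $\mathbb B$ be the closed unit ball.

**Proposition 3.1 (Three transforms that increase distances).** *Let $d\ge1$.*

(a) *Let $\mu$ be a probability measure on a compact set $E\subset[0,1]^d$. There is $\phi\in\mathcal F([0,1]^d)$ such that the transform*

$$Lf(y):=\max_{x\in E}\{x\cdot y-f(x)-\phi(x)\}$$

*satisfies $\|f-g\|_{L^2(\mu)}\le\|Lf-Lg\|_{L^2(\mathcal Y+[0,1]^d)}$ for all $f,g\in\mathcal F(\mathcal Y)$.*

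(b) *Let $\rho,\rho'\ge0$ be continuous and compactly supported, with $\rho'(z)\ge\rho(x)$ whenever $|z-x|\le\varepsilon\Lambda$. Then $\|f-g\|_{L^2(\rho)}\le\|f_\varepsilon-g_\varepsilon\|_{L^2(\rho')}$ for all convex $\Lambda$-Lipschitz $f,g$.*

(c) *For nonempty compact convex sets, $|K\triangle K'|\le|(K+2\mathbb B)\triangle(K'+2\mathbb B)|$.*

*Proof.* (a) Let $\phi$ be a Kantorovich potential whose subdifferential supports an optimal quadratic coupling of $\mu$ with Lebesgue measure on $[0,1]^d$. Then $\mu(S)\le|\partial\phi(S)|$ for compact $S$.

Fix $t>0$ and take $S=\{x\in E:f(x)-g(x)\ge t\}$. If $x\in S$ and $y\in\partial(f+\phi)(x)$, then $y\in\mathcal Y+[0,1]^d$ and the maximum defining $Lf(y)$ is attained at $x$. Hence $Lg(y)-Lf(y)\ge t$. By (F2),

$$\mu(f-g\ge t)\le|\partial(f+\phi)(S)|\le\big|\{Lg-Lf\ge t\}\cap(\mathcal Y+[0,1]^d)\big|.$$

Integrate against $2t\,dt$, exchange $f$ and $g$, and add.

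(b) Take $S=\{f-g\ge t\}\cap\{\rho\ge s\}$ with $s,t>0$. The inverse of $\mathrm{id}+\varepsilon\partial f$ is $1$-Lipschitz, so $S'=(\mathrm{id}+\varepsilon\partial f)(S)$ has measure at least $|S|$. On $S'$ we have $f_\varepsilon-g_\varepsilon\ge t$ and $\rho'\ge s$. Integrate in $s$ and $t$, and symmetrize as before.

(c) The map $x\mapsto x+2\nabla\operatorname{dist}(x,K')$ sends $K\setminus K'$ into $(K+2\mathbb B)\setminus(K'+2\mathbb B)$. It does not decrease distances, because the gradient of a convex function is monotone. Hence it does not decrease volume. Exchange $K$ and $K'$. □

**Remark 3.2.** Related transforms appear in Dudley's entropy bound for convex sets [8], and in the linearization of $L^p$ Mabuchi metrics by the Legendre transform [11]. What we add in (a) is the choice of $\phi$, which makes the comparison valid for an arbitrary measure.

## 4 Reduction to a Gaussian model

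In Sections 4–8 the dimension is four and $T:=\frac14\log N$.

### 4.1 White noise

Let $Z$ be real white noise on $\mathbb R^4$. Take a bounded symmetric frequency set $S$ and a symbol with $c(x,-\xi)=\overline{c(x,\xi)}$. We write $c(x,D)Z_S$ for the field whose value at $x$ is $Z$ tested against

$$y\mapsto(2\pi)^{-4}\int_Sc(x,\xi)e^{i(x-y)\cdot\xi}\,d\xi .$$

For $c=1$ we write $Z_S$, and $Z_<$ denotes the case $S=\{|\xi|<e^T\}$. Disjoint frequency sets give independent fields. At a given $x$, the covariance of two such fields is $(2\pi)^{-4}\int_Sc\,\overline{c'}\,d\xi$. Moreover,

$$\mathbb E\|c(x,D)Z_S\|_{H^{-2}}^2=(2\pi)^{-4}\int_S\|c(\cdot,\xi)e^{i\xi\cdot}\|_{H^{-2}}^2\,d\xi .\tag{4.1}$$

Splitting the Fourier transform of a function $u$ at radius $|\xi|/2$ gives, for $|\xi|\ge1$ and every $n$,

$$\|ue^{i\xi\cdot}\|_{H^{-2}}\le C_n\big(|\xi|^{-2}\|u\|_2+|\xi|^{-n}\|D^nu\|_2\big).\tag{4.2}$$

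In particular, for $r\in C_c^\infty$,

$$\mathbb E\|rZ_S\|_{H^{-2}}^2\le C_r\int_S(1+|\xi|)^{-4}d\xi,\qquad \mathbb E\|rZ_<\|_{H^{-2}}^2\le C_r(1+T).\tag{4.3}$$

### 4.2 A distribution-free bound

A *compact class* will mean a uniformly Lipschitz set of convex functions on $\mathbb R^4$ that is compact for locally uniform convergence. Let $G_\mu$ be the isonormal Gaussian process on $L^2(\mu)$. By (F1), fix $C_0$ so that every subset of $\mathcal F(\mathcal Y)$ has an $N^{-1/2}$-net of log-cardinality at most $C_0N$. Define

$$w_N(\mu,\mathcal G):=\sup\Big\{\mathbb E\max_{f\in\mathcal N}G_\mu(f):\ \mathcal N\subset\mathcal G,\ \log|\mathcal N|\le C_0N\Big\}.$$

For compact $E\subset\Omega$, let $\mathcal U_E$ be the compact class of functions $y\mapsto\max_{x\in E}\{x\cdot y-h(x)\}$ with $h\in\mathcal F(\mathcal Y+\Omega)$. Fix a continuous compactly supported $\rho_0\ge\mathbf 1_{\mathcal Y+\Omega}$. We write $\|\mu\|$ for total mass.

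**Lemma 4.1 (Gaussian widths).**

(a) *Let $\mathcal G$ be a compact class and let $\rho\ge0$ be continuous with compact support. Let $r\in C_c^\infty$ satisfy $r^2>\rho$ on $\operatorname{supp}\rho$. For each sufficiently small $\varepsilon$,*

$$w_N(\rho,\mathcal G)\le\mathbb E\sup_{f\in\mathcal G}\int rZ_<f_\varepsilon+C_\varepsilon .$$

(b) *For every finite measure $\mu$ on $E$,*

$$w_N(\mu,\mathcal F(\mathcal Y))\le\|\mu\|^{1/2}w_N(\rho_0,\mathcal U_E)\qquad\text{and}\qquad w_N(\mu,\mathcal F(\mathcal Y))\le C_{\mathcal Y}\sqrt{\|\mu\|\log N}.$$

*Proof.* (a) By Proposition 3.1(b) and Sudakov–Fernique, we may replace $G_\rho(f)$ by $\langle Z,rf_\varepsilon\rangle$. The functions $rf_\varepsilon$ are bounded in $H^2$. Frequencies above $e^T$ therefore contribute a Gaussian variable of standard deviation at most $C_\varepsilon e^{-2T}=C_\varepsilon N^{-1/2}$. The maximum of $e^{C_0N}$ such variables has bounded expectation.

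(b) The first inequality follows from Proposition 3.1(a) and Sudakov–Fernique. For the second, take $E=\Omega$ and apply (a) and (4.3). □

### 4.3 From samples to white noise

Let $\mu$ be a finite measure on $\Omega$, let $\Pi_{N\mu}$ be a Poisson process of intensity $N\mu$, and put $\nu=N^{-1/2}(\Pi_{N\mu}-N\mu)$. For closed $\mathcal G\subset\mathcal F(\mathcal Y)$, define

$$\mathcal D_N(\mu,\mathcal G):=\max_{\pm}\ \mathbb E\sup_{f\in\mathcal G}\pm\nu f .$$

By superposition and Jensen's inequality, $\mathcal D_N$ is increasing and subadditive in $\mu$.

The functions in $\mathcal G$ are uniformly bounded on $\Omega$. Adding or removing $O(\sqrt N)$ sample points thus changes the normalized process by $O(1)$. By McDiarmid's inequality, its one-sided suprema and its absolute supremum have variance $O(1)$. Consequently, uniformly in $P$,

$$\sqrt N\,\sup_{\mathcal G}|(P_N-P)f|=\mathcal D_N(P,\mathcal G)+O_{L^2}(1).\tag{4.4}$$

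**Lemma 4.2 (Gaussian reduction).** *Let $\mathcal N_N\subset\mathcal G$ be an $N^{-1/2}$-net with $\log|\mathcal N_N|\le C_0N$.*

(a) *If $\mu$ is supported on a compact set $E\subset\Omega$, then*

$$\mathcal D_N(\mu,\mathcal G)\le2\|\mu\|+C\|\mu\|^{1/2}\min\big\{\sqrt{\log N},\ w_N(\rho_0,\mathcal U_E)\big\}.$$

(b) *If $\rho$ is a bounded density on $\Omega$, then*

$$\mathcal D_N(\rho,\mathcal G)=\mathbb E\max_{f\in\mathcal N_N}G_\rho(f)+o(\sqrt{\log N}).$$

*Proof.* Passing to the net costs at most $2\|\mu\|$.

(a) Symmetrization with Gaussian multipliers bounds the expected maximum by $C\,\mathbb E\,w_N(N^{-1}\Pi_{2N\mu},\mathcal G)$. Apply Lemma 4.1(b).

(b) Divide $\Omega$ into congruent cubes of side $h\asymp(\log N/N)^{1/4}$, and let $\mathsf I$ be averaging on these cubes. Suppose $f,g\in\mathcal F(\mathcal Y)$ satisfy $\|f-g\|_{L^\infty(\Omega)}\le\varepsilon$. Their Laplacians are positive measures of bounded mass, so integration by parts gives $\|\nabla(f-g)\|_2^2\le C\varepsilon$. By Poincaré's inequality, $u=(1-\mathsf I)(f-g)$ satisfies

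$$\|u\|_\infty\le2\varepsilon,\qquad\|u\|_2\le C\min(\varepsilon,h\sqrt\varepsilon).$$

Chain along the nets of (F1), using Bernstein's inequality at each link. Summing over dyadic $\varepsilon\in[N^{-1/2},1]$ gives

$$\mathbb E\max_{\mathcal N_N}|\nu(f-\mathsf If)|\le C\sum_\varepsilon\Big(\min\Big(1,\frac h{\sqrt\varepsilon}\Big)+\frac1{\varepsilon\sqrt N}\Big)=O(1+\log\log N).$$

The same bound holds for $G_\rho$.

A centered Poisson variable of mean parameter $\lambda$ can be coupled to a Gaussian of the same variance with mean square error $O(1)+o(\lambda)$. Couple in this way, independently over the cubes $c$. The differences $\Delta_c=\nu(c)-G_\rho(c)$ are then independent and centered, and $\sum_c\mathbb E\Delta_c^2=o(1)$.

Symmetrize $\sum_c\Delta_c(\mathsf If)|_c$ with Gaussian multipliers. Given $(\Delta_c)$, the increments of the resulting process are dominated by those of $G_{\mu'}$, where $\mu'=\sum_c\Delta_c^2h^{-4}\mathbf 1_c\,dx$. Since $\mathbb E\|\mu'\|=o(1)$, Lemma 4.1(b) bounds the expected maximum, with either sign, by $o(\sqrt{\log N})$. □

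## 5 Multiscale feedback

Fix an integer $B\ge2$. For $0\le j<B$, define

$$\mathcal B_j:=\Big\{\xi:\ \Big(\frac jB+\frac1{B^2}\Big)T\le\log|\xi|<\frac{j+1}BT\Big\},\qquad Z_j:=Z_{\mathcal B_j}.$$

Each band has logarithmic width $\tau=(1-1/B)T/B$. The gaps between bands have total width $T/B$.

Write $\langle h\rangle$ for the average of $h$ over the unit sphere $S^3$, whose area is $2\pi^2$. If $h$ is homogeneous of degree $-4$ and $L$ is an invertible matrix, then

$$(2\pi)^{-4}\int_{\mathcal B_j}h\,d\xi=\frac\tau{8\pi^2}\langle h\rangle,\qquad\langle h\circ L\rangle=\frac{\langle h\rangle}{|\det L|}.\tag{5.1}$$

The second identity follows by comparing the coefficients of $\log R$ in integrals over $\{1<|\xi|<R\}$.

A *rule of order $-k$* is a real function $a(t,x,M,\xi)$ of $t\in[0,1]$, $x\in\mathbb R^4$, a symmetric matrix $M$, and $\xi\ne0$. It must be even and homogeneous of degree $-k$ in $\xi$, have compact support in $x$, and have all derivatives bounded on $|\xi|=1$.

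Let $m$ be a rule of order $-2$ with values in symmetric matrices. Let $M_0(x)$ be a deterministic smooth symmetric field, bounded with all its derivatives. Define

$$M_{j+1}:=M_j+T^{-1/2}m_j(x,D)Z_j,\qquad m_j(x,\xi):=m(j/B,x,M_j(x),\xi).\tag{5.2}$$

We use the notation $a_j$ in the same way for other rules. Let $\beta$ be white noise on $[0,1]\times S^3$, with normalized measure on the sphere. For each $x$, let $X^x$ solve

$$dX_t=(8\pi^2)^{-1/2}\int_{S^3}m(t,x,X_t,\omega)\,\beta(dt,d\omega),\qquad X_0=M_0(x).\tag{5.3}$$

**Lemma 5.1 (Feedback lemma).** *Let $2\le q<\infty$.*

(a) *For each $x$, the law of $(M_j(x))_{j\le B}$ does not depend on $N$. It can be coupled with $X^x$ so that $\sup_x\max_j\mathbb E|M_j(x)-X^x_{j/B}|^q\to0$ as $B\to\infty$.*

(b) *For fixed $B$, as $N\to\infty$,*

$$\operatorname{div}\operatorname{div}\big[m_j(x,D)Z_j\big]+(\xi\cdot m_j\xi)(x,D)Z_j\to0\quad\text{in }L^2(\mathbb P;H^{-2}).$$

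(c) *Let $a$ be a scalar rule of order $-4$ and put $u_j=a_j(x,D)Z_j$. For fixed $B$, the fields $u_j$, $\nabla u_j$ and $D^2u_j+(\xi\otimes\xi\,a_j)(x,D)Z_j$ tend to zero in $L^q(\mathbb P\otimes dx)$ as $N\to\infty$.*

*Proof.* The field $Z_j$ is independent of $M_j$. By (5.1), the conditional law of each increment in (5.2) is that of the Euler scheme for (5.3), with step $1/B$ and with the noise multiplied by $\sqrt{1-1/B}$. The coefficient is bounded and Lipschitz. Part (a) is therefore the usual strong convergence of Euler's scheme, which follows from the Burkholder–Davis–Gundy and Gronwall inequalities.

Next, for all multi-indices $\alpha$ and all $q$,

$$\sup_x\|\partial^\alpha M_j(x)\|_{L^q(\mathbb P)}\le C_{\alpha,q,B}\,e^{|\alpha|jT/B}.$$

This follows by induction on $j$. When the increment in (5.2) is differentiated, each derivative either multiplies the symbol by $i\xi$ or falls on its coefficient. In the first case it costs at most $e^{(j+1)T/B}$. In the second, the chain rule and the induction hypothesis apply. All resulting terms are conditionally Gaussian.

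Put $\theta=e^{-T/B^2}$. On $\mathcal B_j$ we have $e^{jT/B}\le\theta|\xi|$. Thus each $x$-derivative of $m_j$ or $a_j$ costs at most a factor $C\theta|\xi|$ in every $L^q(\mathbb P)$.

In the last field of (c), every term contains such a derivative. Its symbol has size $C\theta|\xi|^{-2}$, so the field has size $O(\theta\sqrt T)$. The symbols of $u_j$ and $\nabla u_j$ have size $O(|\xi|^{-3})=O(\theta|\xi|^{-2})$, which gives the same bound.

The field in (b) equals $c(x,D)Z_j$, where $c$ is compactly supported in $x$ and

$$\|D_x^nc(\cdot,\xi)\|_{L^2(\mathbb P\otimes dx)}\le C_n\theta\,(\theta|\xi|)^n .$$

Apply (4.1) conditionally, and then (4.2) with $n=2B^2$, for which $\theta^n=e^{-2T}\le|\xi|^{-2}$. The mean square $H^{-2}$ norm is $O(\theta^2T)$. □

## 6 The upper bound

**Lemma 6.1 (Variational formula).** *Let $\rho\ge0$ be continuous with compact support, and let $f$ be convex on $\mathbb R^4$. Then*

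$$4\mathcal A_\rho(f)=\inf_{s,\Sigma}\int s\,\Sigma:dD^2f .$$

*Here $\Sigma$ ranges over smooth positive definite fields of determinant one, and $s$ ranges over nonnegative functions in $C_c^\infty$ with $s>\sqrt\rho$ on $\operatorname{supp}\rho$. In particular, $\mathcal A_\rho$ is upper semicontinuous.*

*Proof.* For $M\ge0$, the inequality of arithmetic and geometric means gives

$$\inf_{\det\Sigma=1}\Sigma:M=4(\det M)^{1/4}.$$

Apply this to the density of $D^2f$ with respect to $|D^2f|$. By (F4), the singular part contributes zero. Choose a Borel near-minimizer $\Sigma$ with finitely many values. Approximate $\log\Sigma$ by smooth traceless fields, boundedly and $|D^2f|$-almost everywhere. Then let $s\to\sqrt\rho$ uniformly. Each functional in the infimum is continuous in $f$, which proves the last assertion. □

**Proposition 6.2 (A positive certificate).** *Let $r\in C_c^\infty$ be nonnegative. Let $\sigma_0\in C_c^\infty$ be a positive semidefinite matrix field with*

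$$(\det\sigma_0)^{1/2}>\frac{r^2}{24\pi^2}\quad\text{on }\operatorname{supp}r .$$

*Let $\mathcal H$ be a compact class whose members satisfy $0\le D^2g\le\Lambda I$. Then*

$$\limsup_{N\to\infty}\ T^{-1/2}\,\mathbb E\sup_{g\in\mathcal H}\int rZ_<g\ \le\ \sup_{g\in\mathcal H}\int\sigma_0:D^2g .$$

*Proof.* *The ideal diffusion.* For $\sigma>0$, put

$$m_*(\sigma,\xi):=\frac43\left(\frac{\sigma\xi\otimes\sigma\xi}{(\xi\cdot\sigma\xi)^2}-\frac{\sigma}{4\,\xi\cdot\sigma\xi}\right).$$

Then $\xi\cdot m_*\xi=1$. With $\eta=\sigma^{1/2}\xi$,

$$\sigma^{-1/2}m_*\sigma^{-1/2}=\frac4{3|\eta|^2}\Big(\frac{\eta\otimes\eta}{|\eta|^2}-\frac I4\Big).$$

This matrix is traceless and has squared Frobenius norm $\frac43|\eta|^{-4}$. By (5.1), the spherical average of that squared norm is $\frac43(\det\sigma)^{-1/2}$.

Fix $x\in\operatorname{supp}r$, and consider (5.3) with $m=r\,m_*$ and $X_0=\sigma_0(x)$. Itô's formula gives

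$$d\log\det X_t=-\frac{r^2}{12\pi^2}(\det X_t)^{-1/2}dt,\qquad\text{so}\qquad(\det X_t)^{1/2}=(\det\sigma_0)^{1/2}-\frac{r^2t}{24\pi^2}.$$

Hence $(\det X_t)^{1/2}\ge2\delta_0$ for $t\le1$, with $\delta_0>0$ independent of $x$. Also, $\operatorname{tr}X_t$ is a nonnegative local martingale. So, with probability at least $1-C/L$, the process stays until time one in the compact set

$$\mathcal K_L=\{\sigma>0:\ (\det\sigma)^{1/2}\ge2\delta_0,\ \operatorname{tr}\sigma\le L\}.$$

*Cutting off.* Let $0\le\chi\le1$ be smooth, equal to one on $\mathcal K_L$, and compactly supported in $\{\sigma>0:(\det\sigma)^{1/2}>\delta_0\}$. Use the rule

$$m=r(x)\Big(\chi(\sigma)m_*(\sigma,\xi)+(1-\chi(\sigma))\frac{\xi\otimes\xi}{|\xi|^4}\Big),\qquad M_0=\sigma_0 .$$

It satisfies $\xi\cdot m\xi=r$. It also satisfies $\langle|m|^2\rangle\le C(1+|\sigma|^2)$ with $C$ independent of $L$, so $\mathbb E|X_1^x|^2\le C$. The new diffusion agrees with the ideal one until it leaves $\mathcal K_L$. Writing $M_-$ for the negative part of a matrix, we get $\mathbb E\operatorname{tr}(X_1^x)_-\le CL^{-1/2}$.

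Outside $\operatorname{supp}r$ the field stays equal to $\sigma_0\ge0$. By Lemma 5.1(a),

$$\mathbb E\int\operatorname{tr}(M_B)_-\,dx\le CL^{-1/2}+o_B(1),$$

where $o_B(1)\to0$ as $B\to\infty$ for fixed $L$.

*Testing.* By Lemma 5.1(b), uniformly in $g\in\mathcal H$ and up to an error that vanishes in mean as $N\to\infty$,

$$T^{-1/2}\sum_j\int rZ_jg=\int\sigma_0:D^2g-\int M_B:D^2g\le\int\sigma_0:D^2g+\Lambda\int\operatorname{tr}(M_B)_- .$$

By (4.3), the frequencies of $Z_<$ outside the bands contribute at most $C(B^{-1}+T^{-1})^{1/2}$ on this scale. Let $N\to\infty$, then $B\to\infty$, then $L\to\infty$. □

**Corollary 6.3 (Upper bound for every compact class).** *For a compact class $\mathcal G$ and continuous compactly supported $\rho\ge0$,*

$$\limsup_{N\to\infty}\frac{w_N(\rho,\mathcal G)}{\sqrt{\log N}}\le\kappa\sup_{f\in\mathcal G}\mathcal A_\rho(f).$$

*Proof.* Fix $\delta>0$. By Lemma 6.1 and compactness, $\mathcal G$ is a finite union of compact classes $\mathcal G_i$, each with a pair $(s,\Sigma)$ such that

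$$\sup_{\mathcal G_i}\int s\Sigma:dD^2f\le4\sup_{\mathcal G}\mathcal A_\rho+\delta .$$

Gaussian concentration gives $w_N(\rho,\mathcal G)\le\max_iw_N(\rho,\mathcal G_i)+O(1)$.

For a given $i$, choose a nonnegative $r\in C_c^\infty$ with $r>\sqrt\rho$ on $\operatorname{supp}\rho$ and $r<s$ on $\operatorname{supp}r$. Apply Lemma 4.1(a), and then Proposition 6.2 with

$$\sigma_0=\frac{s\Sigma}{\sqrt{24\pi^2}},\qquad\mathcal H=\{f_\varepsilon:f\in\mathcal G_i\}.$$

Replacing $f_\varepsilon$ by $f$ changes $\int\sigma_0:dD^2f$ by $O(\varepsilon)$. Since $\sqrt T=\frac12\sqrt{\log N}$, the limit superior is at most $\frac\kappa4(4\sup_{\mathcal G}\mathcal A_\rho+\delta)+O(\varepsilon)$. Let $\varepsilon\to0$ and then $\delta\to0$. □

## 7 The lower bound

The feedback construction produces a function that is convex only up to a small error in its Hessian. We first show how to remove that error. Let $\mathcal M$ be the Hardy–Littlewood maximal operator.

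**Lemma 7.1 (Repair of convexity).** *Given $0<\lambda<\Lambda$, there are $\eta>0$ and $\Lambda'<\infty$ with the following property. Let $f\in C^2(\mathbb R^4)$ and put*

$$e:=\operatorname{dist}\big(D^2f,\{A:\lambda I\le A\le\Lambda I\}\big).$$

*Let $\Gamma$ be a nonempty set on which $\mathcal M(e^5)\le\eta^5$ and $\nabla f\in\mathcal Y$. Then there is a convex $\tilde f$ with gradients in $\mathcal Y$ such that $D^2\tilde f\le\Lambda'I$ and $\tilde f=f$ on $\Gamma$.*

*Proof.* Assume $\eta\le\Lambda$. Fix $x\in\Gamma$, and put

$$R(y)=f(y)-f(x)-\nabla f(x)\cdot(y-x),\qquad s=|y-x| .$$

Morrey's inequality gives $|\nabla R|\le C\Lambda s$ on $B(x,2s)$. Hence $R(y)\le\frac12\Lambda's^2$. It also gives $|R(y')-R(y)|\le C\Lambda\theta s^2$ for $y'\in B(y,\theta s)$ and $\theta\le\frac12$.

By Taylor's formula,

$$R(y')\ge|y'-x|^2\Big(\frac\lambda2-\int_0^1e\big(x+t(y'-x)\big)\,dt\Big).$$

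Average over $y'\in B(y,\theta s)$. For each $t$, the resulting average of $e$ is over a ball of radius $t\theta s$ inside $B(x,2ts)$, so it is at most $C\theta^{-4}\eta$. Therefore

$$R(y)\ge s^2\big(\lambda/8-C\Lambda\theta-C\theta^{-4}\eta\big).$$

This is nonnegative once $\theta$ and then $\eta$ are small enough.

Now define

$$\Phi(y):=\inf_{x\in\Gamma}\Big\{f(x)+\nabla f(x)\cdot(y-x)+\tfrac12\Lambda'|y-x|^2\Big\}.$$

Let $\tilde f$ be the largest convex minorant of $\Phi$ with subgradients in $\mathcal Y$. We have $\Phi\ge f$, and $f$ lies above its tangent planes at points of $\Gamma$. Thus $\tilde f=f$ on $\Gamma$.

The function $\Phi$ is $\Lambda'$-semiconcave. So for each $v$, the function

$$\tfrac12\big(\tilde f(\cdot+v)+\tilde f(\cdot-v)\big)-\tfrac12\Lambda'|v|^2$$

is another such minorant, and hence is at most $\tilde f$. This says that $D^2\tilde f\le\Lambda'I$. □

**Proposition 7.2 (A nearly optimal convex function).** *Let $r\ge0$ be smooth and supported in the interior of $\Omega$. Let $f_0$ be smooth and uniformly convex on $\mathbb R^4$, with bounded derivatives of every order at least two. Suppose $\nabla f_0(\Omega)\subset\operatorname{int}\mathcal Y$. Then, for any $N^{-1/2}$-nets $\mathcal N_N$ of $\mathcal F(\mathcal Y)$,*

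$$\liminf_{N\to\infty}\frac{\mathbb E\max_{\mathcal N_N}G_{r^2}(f)}{\sqrt{\log N}}\ge\kappa\,\mathcal A_{r^2}(f_0).$$

*Proof.* *The ideal diffusion.* Fix $\delta>0$, and put

$$\vartheta(t)^2:=\frac{16}{3(1+\delta-t)},\qquad a_*(t,A,\xi):=\frac{\sqrt{8\pi^2}\,\vartheta(t)}{(\det A)^{1/4}\,(\xi\cdot A^{-1}\xi)^2}.$$

Let $m_*=-\xi\otimes\xi\,a_*$. The matrix $A^{-1/2}m_*A^{-1/2}$ has rank one. By (5.1), both its squared trace and its squared Frobenius norm have spherical average $8\pi^2\vartheta^2$.

The solution of (5.3) with this coefficient therefore satisfies

$$d\log\det X_t=\vartheta\,db_t-\tfrac12\vartheta^2dt$$

for a standard Brownian motion $b$. Its trace is a nonnegative local martingale. So it stays in the open cone of positive matrices until time one, and

$$\mathbb E(\det X_t)^{1/4}=(\det X_0)^{1/4}\exp\Big(-\frac3{32}\int_0^t\vartheta^2\Big)=(\det X_0)^{1/4}\sqrt{\frac{1+\delta-t}{1+\delta}}.\tag{7.1}$$

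*The construction.* Let $0\le\chi\le1$ be smooth and compactly supported in the open cone. Let $\zeta\in C_c^\infty$ equal one on $\Omega$. Take

$$a=\zeta(x)\chi(A)a_*,\qquad m=-\xi\otimes\xi\,a,\qquad M_0=D^2f_0,$$

and define

$$f:=f_0+T^{-1/2}\sum_ju_j,\qquad u_j=a_j(x,D)Z_j .$$

The field $u_j$ is centered given all frequencies outside $\mathcal B_j$. By (5.1),

$$T^{-1/2}\,\mathbb E\int rZ_<f=\frac{\tau}{T\sqrt{8\pi^2}}\sum_j\vartheta(j/B)\int r\,\mathbb E\big[\chi(M_j)(\det M_j)^{1/4}\big]dx .$$

The right side does not depend on $N$. Let $B\to\infty$ using Lemma 5.1(a), and then let $\chi\uparrow1$ through cutoffs equal to one on larger and larger compact sets. By Fatou's lemma and (7.1), the limit inferior is at least

$$\frac1{\sqrt{8\pi^2}}\sqrt{\frac{16}{3(1+\delta)}}\;\mathcal A_{r^2}(f_0)=\frac{2\kappa}{\sqrt{1+\delta}}\,\mathcal A_{r^2}(f_0).\tag{7.2}$$

*The repair.* Fix $\chi$. In this paragraph, limits are taken as $N\to\infty$ and then $B\to\infty$.

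The cut-off diffusion never leaves $\operatorname{supp}\chi\cup\{M_0(x)\}$. It therefore stays in a fixed set $\{\lambda I\le A\le\Lambda I\}$. By Lemma 5.1(a) and (c), the function $e$ of Lemma 7.1 satisfies $\mathbb E\int e^5\to0$. Also, $f-f_0$ and its gradient tend to zero in $L^5(\mathbb P\otimes dx)$.

Let $\Gamma$ be the set of points of $\Omega$ where

$$\mathcal M(e^5)\le\eta^5,\qquad\nabla f\in\mathcal Y,\qquad|f-f_0|\le1 .$$

The weak-type maximal inequality gives $\mathbb E|\Omega\setminus\Gamma|\to0$. Take $\tilde f$ from Lemma 7.1, or a fixed linear element of $\mathcal F(\mathcal Y)$ if $\Gamma$ is empty.

The function $\tilde f$ is bounded in $W^{2,\infty}(\Omega)$. The derivatives of $f-\tilde f$ up to order two vanish almost everywhere on $\Gamma$. Hölder's inequality therefore gives $\mathbb E\|f-\tilde f\|_{H^2(\Omega)}^2\to0$. By (4.3),

$$T^{-1/2}\,\mathbb E\Big|\int rZ_<(f-\tilde f)\Big|\to0 .$$

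*Passing to the net.* Let $\bar f\in\mathcal N_N$ be within $N^{-1/2}$ of $\tilde f-\tilde f(0)$, chosen as a function of $Z_<$. Pointwise, $\mathbb E|Z_<|\le Ce^{2T}=C\sqrt N$. Also, $\tilde f(0)$ is bounded and $\mathbb E|\int rZ_<|\le C$. Hence

$$\mathbb E\max_{g\in\mathcal N_N}\langle Z,rg\rangle\ge\mathbb E\langle Z,r\bar f\rangle=\mathbb E\int rZ_<\bar f\ge\mathbb E\int rZ_<\tilde f-C .$$

Combine this with (7.2) and $\sqrt T=\frac12\sqrt{\log N}$, and let $\delta\to0$. □

## 8 Completion of the four-dimensional theory

### 8.1 Proof of Theorem 2.1

Part (i) follows from (4.4) and Lemma 4.2(a).

*The variational problem.* By (F3), $\int\det\nabla^2f\le|\mathcal Y|$ for $f\in\mathcal F(\mathcal Y)$. Hölder's inequality gives

$$\mathcal A_\rho(f)\le|\mathcal Y|^{1/4}\Big(\int\rho^{2/3}\Big)^{3/4},\qquad|\mathcal A_\rho(f)-\mathcal A_{\rho'}(f)|\le C\|\rho-\rho'\|_1^{1/2}.\tag{8.1}$$

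The second bound extends the upper semicontinuity in Lemma 6.1 to every integrable $\rho$ on $\Omega$.

Assume $\rho\ne0$. Equality holds in the first bound exactly when

$$\det\nabla^2f=\frac{|\mathcal Y|\,\rho^{2/3}}{\int\rho^{2/3}}\quad\text{almost everywhere}.$$

By (F3), the Brenier potential $\varphi$ satisfies this equation. Conversely, the equation and (F3) imply that $\nabla f$ pushes $\rho^{2/3}/\int\rho^{2/3}$ to the uniform law on $\mathcal Y$. By uniqueness of the Brenier map, $\nabla f=\nabla\varphi$ almost everywhere on $\{\rho>0\}$.

*Singular measures.* Let $E\subset\Omega$ be a compact Lebesgue-null set. Every $u\in\mathcal U_E$ has $\nabla u\in E$ wherever it is differentiable. By (F3), $\det\nabla^2u=0$ almost everywhere. Corollary 6.3 gives $w_N(\rho_0,\mathcal U_E)=o(\sqrt{\log N})$. By Lemma 4.2(a), a finite measure $\mu$ on $E$ therefore has $\mathcal D_N(\mu,\mathcal G)=o(\sqrt{\log N})$.

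*The upper bound.* Given $\delta>0$, choose a smooth $r\ge0$ supported inside $\Omega$ with $\|\rho-r^2\|_1\le\delta$. Choose a compact null set carrying all but $\delta$ of the singular part of $P$. Monotonicity, subadditivity and Lemma 4.2(a) give

$$|\mathcal D_N(P,\mathcal G)-\mathcal D_N(r^2,\mathcal G)|\le\big(C\sqrt\delta+o(1)\big)\sqrt{\log N}.\tag{8.2}$$

Lemma 4.2(b), Corollary 6.3 and (8.1) now show that, for every closed $\mathcal G\subset\mathcal F(\mathcal Y)$,

$$\limsup_N\frac{\mathcal D_N(P,\mathcal G)}{\sqrt{\log N}}\le\kappa\sup_{\mathcal G}\mathcal A_\rho .\tag{8.3}$$

*The lower bound.* We may assume $\rho\ne0$. Take $\varphi\in\mathcal F(\mathcal Y)$, and let $k$ be a mollifier. Since $\det^{1/4}$ is concave and increasing on positive semidefinite matrices,

$$\big(\det D^2(\varphi*k)\big)^{1/4}\ge(\det\nabla^2\varphi)^{1/4}*k .$$

Fix $y_0\in\operatorname{int}\mathcal Y$, and put

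$$f_0=(1-s)\,\varphi*k+s\,y_0\cdot x+s'|x|^2,\qquad0<s'\ll s\ll1 .$$

This function satisfies the hypotheses of Proposition 7.2. Its value $\mathcal A_\rho(f_0)$ can be made arbitrarily close to $\mathcal A_\rho(\varphi)$. Proposition 7.2, Lemma 4.2(b), (8.1) and (8.2) then give the matching lower bound for $\mathcal G=\mathcal F(\mathcal Y)$. Part (ii) follows from (4.4).

*The limit shape.* Suppose $P=\rho\,dx$. Under locally uniform convergence of convex functions, gradients converge almost everywhere. So the class

$$\mathcal G_\delta=\{f\in\mathcal F(\mathcal Y):\ \|\nabla f-\nabla\varphi\|_{L^2(P)}\ge\delta\}$$

is compact. If it is nonempty, upper semicontinuity and the equality case of (8.1) give $\sup_{\mathcal G_\delta}\mathcal A_\rho<\mathcal A_\rho(\varphi)$. By (8.3), (4.4) and part (ii), we obtain $\mathbb P(f_N\in\mathcal G_\delta)\to0$. □

### 8.2 Proof of Theorem 2.2

Call $h$ *$c$-concave* if $h(x)=\min_{y\in\Omega}\{c(x,y)-g(y)\}$ for some continuous $g$. For all $P,P'\in\mathcal P_4$,

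$$\sup_{Q\in\mathcal P_4}\big[\mathcal T_c(P,Q)-\mathcal T_c(P',Q)\big]=\sup_{h\ c\text{-concave}}(P-P')h .\tag{8.4}$$

For "$\le$", use an optimal potential for $(P,Q)$. For "$\ge$", let $Q$ be the image of $P'$ under a Borel selection of minimizers in the definition of $h$. Then $\mathcal T_c(P',Q)=P'h+Qg$, while $\mathcal T_c(P,Q)\ge Ph+Qg$.

(i) For the quadratic cost, the $c$-concave functions are exactly $|x|^2-2f+\text{const}$ with $f\in\mathcal F(\Omega)$. The fixed function $|x|^2$ contributes $O_{L^2}(N^{-1/2})$. Apply Theorem 2.1(ii) with $\mathcal Y=\Omega$.

(ii) The upper bound is Theorem 2.1(i). For the lower bound, let $\|\cdot\|_*$ be the seminorm given by the supremum of absolute values over quadratic potentials. By (8.4),

$$\|P-P'\|_*=\sup_Q|W_2^2(P,Q)-W_2^2(P',Q)| .$$

Let $U$ be the uniform law on $\Omega$, and let $P$ be the empirical measure of $2N$ independent $U$-distributed atoms. Reveal to the statistician the $N$ sampled atoms together with their indices. At least $N$ atoms remain unseen. Resample the unseen atoms to obtain $P'$.

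Given the data, $P$ and $P'$ are independent and identically distributed. Every estimator thus has Bayes risk at least $\frac12\mathbb E\|P-P'\|_*$. By Jensen's inequality this is at least $\frac14\mathbb E\|U_N-U\|_*$. By (i), the last quantity has order $\sqrt{\log N/N}$.

(iii) If $c\in\mathcal C_\Lambda$ and $h$ is $c$-concave, then $\frac\Lambda2|x|^2-h$ is convex and $3\Lambda$-Lipschitz on $\Omega$. Up to a constant, it extends to an element of $\mathcal F(3\Lambda\mathbb B)$. Replace one marginal at a time, and apply (8.4) and Theorem 2.1(i). □

## 9 Convex sets in dimension three

We now prove Theorem 2.3. Constants may depend on $D$.

### 9.1 The upper bound

Center the cube at the origin, so that it lies in $\mathbb B$. Take a Hausdorff $N^{-1/2}$-net from (F1), and form outer and inner parallel sets of its members, intersected with the cube. This gives a family $\mathcal N$ of compact convex sets with $\log|\mathcal N|\le C\sqrt N$. Every convex subset of the cube lies between two members of $\mathcal N$ whose difference has volume at most $CN^{-1/2}$. It therefore suffices to bound the process on the nonempty members of $\mathcal N$.

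Let $\varrho_K$ be the radial function of $K+2\mathbb B$. It takes values in $[1,3]$ and solves

$$\operatorname{dist}^2(\varrho_K(\omega)\omega,K)=4 .$$

The function $\operatorname{dist}^2(\cdot,K)$ has a $2$-Lipschitz gradient. At a solution $x$, with nearest point $p\in K$, we have

$$(x-p)\cdot x=4+(x-p)\cdot p\ge2 .$$

So the radial derivative of $\operatorname{dist}^2(\cdot,K)$ is bounded below there. By implicit differentiation, the functions $\varrho_K$ are uniformly bounded in $C^{1,1}(S^2)$, and hence in $H^2(S^2)$. A ball of $H^2(S^2)$ is an ellipsoid in $L^2(S^2)$ with semi-axes $O(1/i)$.

By Proposition 3.1(c),

$$\|\mathbf 1_K-\mathbf 1_{K'}\|_{L^2(P)}^2\le D\,|(K+2\mathbb B)\triangle(K'+2\mathbb B)|\le C\|\varrho_K-\varrho_{K'}\|_{L^2(S^2)} .$$

Pull back the partitions of the ellipsoid given by (F5). At the first $n_0$ with $2^{2^{n_0}}\ge|\mathcal N|$, switch to singletons. Then $n_0\le C\log N$. Let $\Delta_n(K)$ be the diameter of the cell of $\varrho_K$ in the ellipsoid. Hölder's inequality gives

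$$\sum_{n<n_0}2^{n/2}\Delta_n(K)^{1/2}\le n_0^{3/4}\Big(\sum_n4^n\Delta_n(K)^2\Big)^{1/4}\le C(\log N)^{3/4}.$$

The chaining bound in (F5) finishes the proof.

### 9.2 The lower bound

By Poissonization and monotonicity in the intensity, as in Section 4.3, it suffices to treat a Poisson process $\Pi$ of intensity $N\,dx$ on $[0,1]^3$ with $N$ large. Put $Y(A)=\Pi(A)-N|A|$. We construct a random convex set $K$ with

$$\mathbb EY(K)\ge c\sqrt N(\log N)^{3/4}.$$

*The construction.* Let $J=\lfloor\frac18\log_4N\rfloor$, $\ell_k=4^{-k}$ and $\delta=c_0J^{-1/2}$, where $c_0$ is a small constant. Fix $\psi\in C_c^\infty((0,1)^2)$ with $0\le\psi\le1$ and $\psi=1$ on $[\frac14,\frac34]^2$. For a grid square $I\subset[0,1]^2$ of side $\ell_k$, let $\psi_I$ be $\delta\ell_k^2$ times the copy of $\psi$ rescaled to $I$. Let $I^\circ$ be the concentric square of half the side.

Start from $f_0(x)=\frac14+\frac18|x|^2$. At step $k=1,\dots,J$, call a square $I$ of side $\ell_k$ *active* if

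$$\sup_I\|D^2f_{k-1}-D^2f_0\|\le\tfrac18 .$$

For each active $I$, inspect the region

$$R_I=\{(x,z):\ x\in I^\circ,\ |z-f_{k-1}(x)|<\tfrac12\delta\ell_k^2\},\qquad|R_I|=\tfrac14\delta\ell_k^4 .$$

Set $\epsilon_I=1$ if $\Pi(R_I)$ exceeds the median of the Poisson law with mean $N|R_I|$, and $\epsilon_I=-1$ if it is below. Break ties at random so that each sign has probability one half. Put

$$f_k=f_{k-1}-\sum_{I\text{ active}}\epsilon_I\psi_I .$$

Each step changes the Hessian by at most $C\delta$, and only on active squares. Hence every $f_k$ is convex. All the graphs and regions lie in the cube. Let $K$ be the part of the cube above the graph of $f_J$.

*Independence.* After step $k$, the region $R_I$ is at vertical distance at least $\frac12\delta\ell_k^2$ from the graph of $f_k$. All later graphs and regions lie within vertical distance

$$\delta\ell_k^2\big(\tfrac1{15}+\tfrac1{32}\big)<\tfrac12\delta\ell_k^2$$

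of that graph. So the inspected regions are pairwise disjoint, and each inspection sees a fresh Poisson variable. Moreover, $K$ contains $R_I$ if $\epsilon_I=1$ and is disjoint from it otherwise.

The uninspected part of $K$ contributes zero to $\mathbb EY(K)$. Since $N|R_I|\ge1$, each active square contributes, conditionally on the past,

$$\tfrac12\,\mathbb E\big|\Pi(R_I)-\text{median}\big|\ge c\sqrt{N\delta}\,\ell_k^2 .$$

*Most squares are active.* For fixed $x$, the sequence $D^2f_k(x)$ is a martingale with increments at most $C\delta$. Its mean square displacement is therefore at most $CJ\delta^2=Cc_0^2$.

Also $|D^3f_{k-1}|\le C\delta/\ell_{k-1}$, so $D^2f_{k-1}$ oscillates by at most $C\delta$ on a square of side $\ell_k$. Apply Chebyshev's inequality at the center of the square. For $c_0$ small, each square is active with probability at least one half. Hence

$$\mathbb EY(K)\ge c\sum_{k=1}^J\ell_k^{-2}\cdot\sqrt{N\delta}\,\ell_k^2=cJ\sqrt{N\delta}\asymp\sqrt N(\log N)^{3/4}.\qquad\square$$

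## Conclusion

In their critical dimensions, convex Lipschitz functions and convex sets have logarithmic exponents $1/2$ and $3/4$. For functions, the leading constant is explicit for every compactly supported law. This gives the exact asymptotic error of the plug-in estimator of $W_2^2(P,\cdot)$ in dimension four, taken uniformly over references, and the minimax order for that problem.

Three questions remain outside this paper: the sharp minimax constant over all $P$, the existence of a limit constant for convex sets, and the exact minimax order for the single number $W_2^2(P,Q)$ in dimension four. For the last, Theorem 2.2(iii) gives only an upper bound.
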